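# Testing Linear Systems with More Unknowns than Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many observations are needed to test whether $p\le d$ linear equations, whose coefficients are all unknown means, have a solution in $[-1,1]^d$. Each observed coefficient array is assumed to have entrywise $\ell_1$ norm at most one, as in discrete instrumental variables models with bounded outcomes. No rank condition is imposed. As $d\to\infty$, uniformly consistent tests exist at every fixed total variation distance from the null if and only if $n\log d/d\to\infty$. For $n\le d$ and $d/2\le p\le d$, the smallest detectable distance is of exact order $1/\log(e+n\log d/d)$. A system with $d^2$ unknown coefficients can therefore be tested with $o(d)$ observations, a regime in which tests that need the sample system to be infeasible can have no power. Our test estimates, without bias, a polynomial that approximates the distance to feasibility.

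## 1 Introduction

Let $Z_1,\dots,Z_n$ be i.i.d. with law $P$, where $Z=(a,b)$ consists of a $p\times d$ matrix and a $p$-vector. Put $A(P)=E_P[a]$ and $\beta(P)=E_P[b]$. Our subject is the test of
$$H_0:P\in\mathbf P_0\qquad\text{against}\qquad H_1:P\in\mathbf P\setminus\mathbf P_0,$$
where $\mathbf P$ contains every law under which $\sum_{i,j}|a_{ij}|+\sum_i|b_i|\le1$, and
$$\mathbf P_0:=\{P\in\mathbf P:\ A(P)x=\beta(P)\text{ for some }x\in[-1,1]^d\}.\tag{1}$$
We measure violations of the null by
$$\Delta(P):=\min_{x\in[-1,1]^d}\|A(P)x-\beta(P)\|_1 .$$
Up to a factor of two, this is the total variation distance from $P$ to $\mathbf P_0$.

Bai et al. (2026) test hypotheses of this kind by estimating a separating direction on one subsample and checking it on another. They prove that size is controlled while $p$ and $d$ grow. This leaves open how large a system can become before no test has power. We answer that question for (1). Write
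$$\rho:=\frac{n\log d}{d},\qquad L:=\log(e+\rho).$$
Let $\epsilon^*$ be the infimum of the $\epsilon$ for which some test of size at most $0.05$ has power at least $0.95$ wherever $\Delta\ge\epsilon$. Our main result is that, for large $d$, $n\le d$ and $d/2\le p\le d$,
$$\frac cL\le\epsilon^*\le\frac CL.\tag{2}$$
The upper bound holds for every $p\le d$, and so does the conclusion that $\epsilon^*\to0$ if and only if $\rho\to\infty$. Throughout, $c$, $C$ and $d_0$ are positive absolute constants that may change between occurrences.

Consistent testing is thus possible when almost every row and column of the system is absent from the sample. The price of accuracy is steep. Detecting a small fixed violation $\epsilon$ takes $e^{\Theta(1/\epsilon)}d/\log d$ observations, and at $n=p=d$ the best possible separation is of order $1/\log\log d$.

The test never estimates a solution or a separating direction. We express $\Delta$ approximately as the average payoff along a primal-dual differential equation, and recover that payoff from its Taylor coefficients at time zero. These are polynomials in the unknown coefficients, so they have unbiased estimators. For the lower bound, we build a system that can invert a Walsh–Hadamard transform whose output is almost entirely hidden from the statistician.

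Fang et al. (2023) treat large systems in which $A$ is known. Cox, Shi and Shimizu (2025), Goff and Mbakop (2026) and Budanova and Mbakop (2026) allow $A$ to be estimated, with a bounded number of estimated coefficients. For compact constraint sets, the sufficient conditions in Remark 4.3 of Bai et al. (2026) allow $p=o(n)$, and they concern size only.

The closest results to ours concern the $\ell_1$ distance between two distributions on $d$ points, which corresponds to a single equation in (1). Valiant and Valiant (2011) found the threshold $d/\log d$ for estimating it, and Jiao, Han and Weissman (2018) obtained the minimax rate $\sqrt{d/(n\log n)}$. That functional is a sum over coordinates. By (2), the threshold survives when coordinates are coupled through an arbitrary unknown matrix, but the rate slows from $\rho^{-1/2}$ to $1/\log\rho$. Kong and Valiant (2018) estimate the optimal value of least squares from few observations. Parnas and Ron (2007) and Kapralov et al. (2020) approximate optimal values of graph problems by simulating local algorithms. Our use of polynomial approximation and matched moments follows Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Wu and Yang (2016). Other borrowed devices are credited where they appear.

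Our constants are large, and the results locate the boundary of testability without offering a replacement for existing tests in small systems. We do not determine the sharp rate when $n>d$ or $p=o(d)$.

Section 2 gives examples, and Section 3 constructs the polynomial. Section 4 defines the test and bounds its errors. Section 5 contains the lower bounds. All proofs not given in the text are in the appendices.

## 2 Examples

**Example 2.1 (Nonparametric instrumental variables).** As in Freyberger and Horowitz (2015), let $X\in\{1,\dots,d\}$ be a regressor and $W\in\{1,\dots,p\}$ an instrument. Suppose $|Y|\le1$. The model states that $E[Y-g(X)\mid W]=0$ for some $g$ with values in $[-1,1]$. This is (1) with $Z=\frac12(e_We_X',\,Ye_W)$, where the $e_j$ are coordinate vectors, and
$$\Delta(P)=\tfrac12\min_{|g|\le1}E\big|E[Y-g(X)\mid W]\big|.$$
B-spline approximations with coefficients in $[-1,1]$ also fit, because B-splines are nonnegative and sum to one. ∎

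**Example 2.2 (Marginal treatment responses).** Take the model of Mogstad, Santos and Torgovitsky (2018) with $Y\in[0,1]$, a known propensity score and Bernstein coefficients $\theta\in[0,1]^d$. The normal equations are $E[\phi\phi']\theta=E[\phi Y]$; see Example 2.3 of Bai et al. (2026). The regressor $\phi$ is a probability vector. Hence $x=2\theta-\mathbf 1$ and $Z=\frac12(\phi\phi',\,(2Y-1)\phi)$ give (1) with $p=d$. ∎

**Example 2.3 (A false model that fits the sample).** In Example 2.1, let $W$ be uniform on $\{1,2\}$, let $Y=W-3/2$, and let $X$ be uniform and independent of $W$. Then $\Delta=1/4$.

Suppose $n\to\infty$ and $n=o(d)$. In expectation, at most $n^2/d=o(n)$ observations share their value of $X$ with another. So, with probability tending to one, the fraction $u_w$ of unshared observations in each group $W=w$ is at least $1/2$. Set $g=(w-3/2)/u_w$ at the unshared values in group $w$, and $g=0$ elsewhere. This solves the sample equations exactly.

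The tests of Bai et al. (2026), Cox, Shi and Shimizu (2025) and Goff and Mbakop (2026) do not reject when the system estimated on their testing sample is feasible. Their power against this alternative therefore tends to zero. ∎

**Remark 2.1.** A known equation $\gamma'x=\tau$ can be appended to $Z$, after which $Z$ is rescaled to restore the $\ell_1$ bound. Inverting a test over $\tau$ gives a confidence set for $\gamma'x$. Known inequalities can be appended using bounded slack variables. The dimensions and $\Delta$ then refer to the enlarged system. ∎

## 3 A Polynomial Approximation to the Distance from $\mathbf P_0$

We first relate $\Delta$ to total variation distance, denoted $\mathrm{TV}$.

**Lemma 3.1.** For every $P\in\mathbf P$, $\ \Delta(P)/2\le\inf_{Q\in\mathbf P_0}\mathrm{TV}(P,Q)\le\Delta(P)\le1$.

Call the rows and columns of $A$ *cells*. Let $q_v$ bound the $\ell_1$ norm of cell $v$, where $\beta_i$ counts as part of row $i$. Let $z=(x,y)$ have one coordinate for each cell, and define
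$$\ell(z):=y'(Ax-\beta),\qquad g(z):=(-A'y,\ Ax-\beta).$$
Given step sizes $\omega_v>0$, introduce a vector field and its derivative operator:
$$F_v(z):=\omega_v(1-z_v^2)\,g_v(z),\qquad \mathcal Lf:=\sum_vF_v\,\frac{\partial f}{\partial z_v}.\tag{3}$$
The flow of $F$ is the exponential weights algorithm in continuous time (Sorin, 2009), applied to the game with payoff $\ell$.

Fix an integer $M\ge2$ and let $\psi(\zeta):=\frac18\operatorname{artanh}\zeta$. Let $c_k$ be the value at $\zeta=1-M^{-1/2}$ of the degree-$M$ Taylor polynomial of $\psi(\zeta)^k$ about zero. Set
$$\Delta_M:=\sum_{k=0}^M\frac{c_k}{(k+1)!}\,(\mathcal L^k\ell)(0).\tag{4}$$

**Lemma 3.2.** Suppose the entries of $(A,\beta)$ have total absolute value at most one, and $\omega_vq_v\le1$ for every $v$. Let $\Omega:=\sum_v1/\omega_v$. Then $0\le c_k\le2^M$, and
$$|\Delta_M-\Delta|\le\frac{C(1+\Omega)}{\log M}.$$

The bound does not involve the conditioning of $A$. The ideal steps $\omega_v=1/q_v$ would keep $\Omega$ bounded, but they have no unbiased estimator. The threshold $d/\log d$ comes from replacing them with polynomials.

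## 4 The Test

### 4.1 Description of the Test

Let $p\le d$ and $n\le d$, and define
$$n_0:=\Big\lfloor\frac n{32\log d}\Big\rfloor,\qquad D:=\big\lceil\sqrt{d/n_0}\,\big\rceil,\qquad M:=\Big\lfloor\frac{\log d}{10D}\Big\rfloor .$$
If $n_0=0$ or $M<2$, put $\hat\Delta=0$. Otherwise proceed in four steps.

*Step 1: keep one entry of each observation.* Index the columns of $(-b,a)$ by $0,\dots,d$. Select at most one entry, each with probability equal to its absolute value. Replace the selected entry by its sign and all other entries by zero. This preserves the mean. An observation *hits* the row and column of its nonzero entry, if it has one. Column $0$ is not a cell.

*Step 2: split heavy cells.* Use the first $\lceil n/2\rceil$ observations as a pilot sample. Replace each cell $v$ by $k_v$ copies, where $k_v-1$ is its number of pilot hits. Assign each later hit of $v$ to an independent, uniformly chosen copy. This device is due to Diakonikolas and Kane (2016).

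From now on we work with the split system, conditionally on the pilot sample, and $q_v$ is the probability of hitting $v$. Divide the remaining observations into batches of size $n_0$.

*Step 3: estimate step sizes.* With $\mathsf C_D$ the Chebyshev polynomial of degree $D$, let
$$r(u):=\frac{1-\mathsf C_D(1-2u)/\mathsf C_D(1+2D^{-2})}{u+D^{-2}}=\sum_{k=0}^{D-1}r_ku^k .$$
This is a polynomial because the numerator vanishes at $u=-D^{-2}$. From $D-1$ batches, form
$$\hat\omega_v:=\tfrac38n_0\sum_{k=0}^{D-1}r_k\,I\{\text{each of the first $k$ of these batches hits }v\}.$$

*Step 4: estimate the polynomial.* For each $j=1,\dots,M$, use $D-1$ fresh batches to form $\hat\omega^j$, and one more to form the sample analog $\hat g^j$ of $g$. Substituting these in (3) gives $\hat F^j$ and $\hat{\mathcal L}_j$. A final batch gives the sample analog $\hat\ell$. The statistic is
$$\hat\Delta:=\sum_{k=0}^M\frac{c_k}{(k+1)!}\,(\hat{\mathcal L}_1\cdots\hat{\mathcal L}_k\hat\ell)(0).\tag{5}$$
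For large $d$ this uses $MD+1\le\log d$ batches, which the sample can supply.

### 4.2 Properties of the Test

Each batch links a cell to very few others. One observation therefore has little influence on (5), even though every estimated field is very noisy.

**Lemma 4.1.** Let $d\ge d_0$. Suppose there are at most $4d$ cells and at most $\log d$ batches, that $2\le M\le\log d$, and that $n_0q_v\le1$ for all $v$. Suppose each $\hat\omega^j_v$ has mean $\omega_v$, depends only on which of its own batches hit $v$, and satisfies $|\hat\omega^j_v|\le n_0R$, where $R\ge1$. Then
$$E[\hat\Delta]=\Delta_M,\qquad \operatorname{Var}[\hat\Delta]\le R^{2M}(\log d)^{7M}/n_0 .$$

**Theorem 4.1.** There are absolute constants $C_*$ and $d_0$ such that, for $d\ge d_0$, $p\le d$ and $n\le d$,
$$\sup_{P\in\mathbf P}P\{|\hat\Delta-\Delta(P)|>C_*/L\}\le d^{-1/3}.$$
Consequently $\phi_n:=I\{\hat\Delta>C_*/L\}$ has size at most $d^{-1/3}$. Its power is at least $1-d^{-1/3}$ at every $P\in\mathbf P$ with $\Delta(P)>2C_*/L$. After Step 1, computing it takes $d^{1+o(1)}$ arithmetic operations.

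When no cell is much heavier than average, the saving over $n=d$ is a power of $d$.

**Theorem 4.2.** Fix $K\ge1$ and $\epsilon>0$, and let $p\le d$. Let $\mathbf P(K)$ contain the laws in $\mathbf P$ under which every row of $(a,b)$ and every column of $a$ has expected $\ell_1$ norm at most $K/d$. There are $\delta=\delta(K,\epsilon)>0$ and an estimator $\tilde\Delta$, using at most $d^{1-\delta}$ observations, such that
$$\lim_{d\to\infty}\ \sup_{P\in\mathbf P(K)}P\{|\tilde\Delta-\Delta(P)|>\epsilon\}=0 .$$

## 5 Limits on the Power of Any Test

**Theorem 5.1.** There are absolute constants $c$ and $d_0$ such that, for $d\ge d_0$ and $n\le d$, every possibly randomized test $\phi$ satisfies
$$\inf_{P\in\mathbf P:\ \Delta(P)\ge\epsilon}E_P[\phi]\ \le\ \sup_{P\in\mathbf P_0}E_P[\phi]+d^{-1/2}$$
in each of the following cases:

(a) $p\ge d/2$ and $\epsilon=c/L$.

(b) $p\ge1$ and $\epsilon=c/(1+\rho)$.

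(c) $p=d$ and $\epsilon=c/L$, with $\mathbf P$ and $\mathbf P_0$ restricted to the laws in Example 2.1.

Part (a) and Theorem 4.1 prove (2). Part (c) shows that the instrumental variables model alone has the same minimax rate. Part (b) is a weak form of the known lower bounds for $\ell_1$ distance, and is included to make the next statement self-contained.

**Corollary 5.1.** Let $d\to\infty$, with $1\le p\le d$ and $n$ depending on $d$. The following are equivalent:

(i) For each fixed $\epsilon\in(0,1)$, there are tests whose size tends to zero and whose power tends to one uniformly over $\{P\in\mathbf P:\Delta(P)\ge\epsilon\}$.

(ii) $n\log d/d\to\infty$.

The proof of Theorem 5.1(a) rests on an amplification step, Lemma B.6. It starts from two random systems that have different expected values of $\Delta$ but are hard to distinguish. Copies of them encode the output of a Walsh–Hadamard transform with $t$ stages, and further equations invert the transform. The logarithm of the total variation distance is multiplied by about $2^{t/2}$, while the added coefficients have total size only $O(t)$. This exchange produces the logarithm in (2).

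**Remark 5.1.** Some bound on $x$ is essential. Suppose the cube is replaced by $\mathbb R^d_+$ or $\mathbb R^d$. Some column of $A(P)$ has $\ell_1$ norm at most $1/d$. For any $\eta>0$, mixing $P$ with a point mass of weight at most $1/d+\eta$ makes that column equal to $\eta$ times the right-hand side. The system then has a nonnegative solution. So no test of level $\alpha$ has power above $\alpha+n/d$ at any $P\in\mathbf P$. ∎

## Appendix A: Proofs of Main Results

### A.1 Proof of Lemma 3.1

Taking $x=0$ gives $\Delta\le1$. The difference $|\Delta(P)-\Delta(Q)|$ is at most the entrywise $\ell_1$ norm of $E_PZ-E_QZ$, which is at most $2\,\mathrm{TV}(P,Q)$. This proves the first inequality.

For the second, suppose $\Delta=\Delta(P)>0$ is attained at $x$, and let $u=A(P)x-\beta(P)$. Mix $P$ with a point mass at $(0,u/\Delta)$, giving the point mass weight $\Delta/(1+\Delta)$. Then $x$ solves the system of the mixture. ∎

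### A.2 Proof of Lemma 3.2

*The average payoff approximates $\Delta$.* Let $\dot z=F(z)$ with $z(0)=0$, and put $G_v(T)=\int_0^Tg_v(z(u))\,du$. Then $z_v=\tanh(\omega_vG_v)$, so the solution stays in the cube and exists for all real times. For $T>0$,
$$\int_0^Tz_vg_v\,du=\omega_v^{-1}\log\cosh(\omega_vG_v(T))\ge|G_v(T)|-\omega_v^{-1}.\tag{6}$$
Let $h(T)$, $\bar x$ and $\bar y$ be the averages of $\ell(z)$, $x$ and $y$ over $[0,T]$. Summing (6) over rows gives
$$h(T)\ge\|A\bar x-\beta\|_1-\Omega/T\ge\Delta-\Omega/T.$$
Summing it over columns gives
$$h(T)\le-\|A'\bar y\|_1-\bar y'\beta+\Omega/T=\min_{x\in[-1,1]^d}\bar y'(Ax-\beta)+\Omega/T\le\Delta+\Omega/T .$$

*The average payoff is analytic in a strip.* For complex $z$ with $\|z\|_\infty\le2$, we have $|F_v(z)|\le10\,\omega_vq_v\le10$ and $|\ell(z)|\le4$. We use the Cauchy–Picard theorem: if a polynomial field is bounded by $B$ on the unit polydisc about the initial point, the solution is holomorphic and stays in that polydisc for complex times of modulus less than $1/B$.

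Apply this at every real time. The local solutions agree on overlaps by the identity theorem. Hence $z$ extends to the strip $|\operatorname{Im}T|<1/10$, with $\|z\|_\infty\le2$. The function $h(T)=\int_0^1\ell(z(uT))\,du$ is holomorphic and bounded by $4$ there. Its $k$th Taylor coefficient at zero is $(\mathcal L^k\ell)(0)/(k+1)!$.

*Continuation from zero.* We now use the classical substitution that maps a disc into a strip; compare Barvinok (2016, Section 2.2). On the unit disc, $|\operatorname{Im}\psi|<\pi/32<1/10$. So the Taylor coefficients of $h\circ\psi$ are bounded by $4$.

Since $\psi(0)=0$, expression (4) is the degree-$M$ Taylor polynomial of $h\circ\psi$, evaluated at $\zeta=1-M^{-1/2}$. Therefore
$$|\Delta_M-h(\psi(\zeta))|\le\frac{4\zeta^{M+1}}{1-\zeta}\le4\sqrt M\,e^{-\sqrt M}.$$
Also $\psi(\zeta)\ge(\log M)/32$, so $|h(\psi(\zeta))-\Delta|\le32\,\Omega/\log M$. These two bounds give the approximation. Finally, the Taylor coefficients of $\psi$ are nonnegative, so $0\le c_k\le2^M\psi(1/2)^k\le2^M$. ∎

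### A.3 Proof of Lemma 4.1

The $k$th term of (5) is multilinear in the independent random polynomials $\hat F^1,\dots,\hat F^k,\hat\ell$. Each is unbiased, because $\hat\omega^j$ and $\hat g^j$ are independent. Hence $E\hat\Delta=\Delta_M$.

For complex $\tau_1,\dots,\tau_M$, define $z^0=0$ and $z^j=z^{j-1}+\tau_j\hat F^j(z^{j-1})$. Differentiating in $\tau_k,\tau_{k-1},\dots,\tau_1$ in turn shows that
$$(\hat{\mathcal L}_1\cdots\hat{\mathcal L}_k\hat\ell)(0)=\frac{\partial^k\,\hat\ell(z^k)}{\partial\tau_1\cdots\partial\tau_k}\bigg|_{\tau=0}.\tag{7}$$

Let $\Lambda$ be one plus the largest number of hits of any cell in any batch. It bounds the hit counts both before and after one observation is replaced. If $\|z\|_\infty\le1$, then $|\hat F^j_v(z)|\le2R\Lambda$. So if every $|\tau_j|\le(2MR\Lambda)^{-1}$, all iterates satisfy $\|z^j\|_\infty\le1$, for both samples.

Fix such a $\tau$ and replace one observation. If it belongs to the batch for $\hat\ell$, then $\hat\ell(z^k)$ changes by at most $2/n_0$.

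If it is used in $\hat F^j$, then at most four coordinates of $z^j$ change. At a later step, a coordinate can change only if it has already changed, or if it shares an observation in that step's $\hat g$ batch with one that has. The number of changed coordinates thus grows by a factor of at most $1+\Lambda$ per step. Each coordinate enters at most $\Lambda$ terms of $\hat\ell$, and each term has modulus at most $1/n_0$.

In either case, $\hat\ell(z^k)$ changes by at most $8(2\Lambda)^M/n_0$. Cauchy's estimate for (7), together with $\sum_kc_k\le4^M$, shows that $\hat\Delta$ changes by at most
$$8(16MR\Lambda^2)^M/n_0.$$

Every hit count is binomial with mean at most one, so its exponential has mean at most $6$. Thus $Ee^\Lambda\le d^2$ for large $d$. It follows that $E(\Lambda-2\log d)_+^{4M}\le(4M)!$, and hence that $E\Lambda^{4M}\le(C\log d)^{4M}$.

The Efron–Stein (1981) inequality bounds the variance by half the sum of the expected squared changes when each observation is replaced by an independent copy. At most $n_0\log d$ observations are used. So, for large $d$,
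$$\operatorname{Var}[\hat\Delta]\le\frac{32\log d}{n_0}\,(CR\log^3d)^{2M}\le\frac{R^{2M}(\log d)^{7M}}{n_0}.\qquad∎$$

### A.4 Proof of Theorem 4.1

If $n_0\ge1$, then $D\le16\log d/\sqrt\rho$, and so $M+1>\sqrt\rho/160$. Hence $\rho$ is bounded whenever $n_0=0$ or $M<2$, and in that case the claim follows from $\Delta\le1$. In the remaining case, using $n\le d$,
$$\log M\ge cL,\qquad M\le\sqrt{\log d},\qquad n_0\ge d/\log^2d .$$

*Splitting.* The split system has entries $A_{ij}/(k_ik_j)$ and $\beta_i/k_i$. Its residual norm at any point equals that of the original system at the averages of the copied variables. So $\Delta$ is unchanged. There are at most $4d$ cells.

Let $n_1=\lceil n/2\rceil$. Consider an original cell with hit probability $\pi\ge16\log d/n_1$. It receives fewer than $n_1\pi/2$ pilot hits with probability at most $e^{-n_1\pi/8}\le d^{-2}$. Thus, with probability at least $1-2/d$, every new cell has $q_v\le16\log d/n_1\le1/n_0$. Condition on such a pilot sample.

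*Step sizes.* By convexity, $\mathsf C_D(1+2D^{-2})\ge1+2D^{-2}\mathsf C_D'(1)=3$. Therefore
$$\tfrac23\le(u+D^{-2})\,r(u)\le\tfrac43\qquad\text{for }0\le u\le1 .$$
A batch hits $v$ with probability $u_v=1-(1-q_v)^{n_0}\in[n_0q_v/2,\ n_0q_v]$, and $\omega_v:=E\hat\omega_v=\frac38n_0r(u_v)$. It follows that $\omega_vq_v\le1$ and $1/\omega_v\le4q_v+4/d$. Since $\sum_vq_v\le2$, we get $\Omega\le24$. Lemma 3.2 now gives $|\Delta_M-\Delta|\le C/L$.

*Variance.* On the circle $|u|=2$, we have $|\mathsf C_D(1-2u)|\le(5+\sqrt{26})^D$, and so $|r(u)|\le11^D/2$. Cauchy's estimate gives $\sum_k|r_k|\le11^D$. Lemma 4.1 therefore applies with $R=11^D$. Since $R^{2M}\le11^{(\log d)/5}\le d^{0.48}$,
$$\operatorname{Var}[\hat\Delta]\le d^{-0.52+o(1)}.$$
By Chebyshev's inequality, $|\hat\Delta-\Delta|>(C+1)/L$ has unconditional probability at most $L^2d^{-1/2}+2/d\le d^{-1/3}$ for large $d$.

*Computation.* Run the recursion for $z^j$ in the algebra of polynomials in $\tau$ modulo $\tau_1^2,\dots,\tau_M^2$, and read off the coefficients in (7). The algebra has dimension $2^M=d^{o(1)}$, and the recursion takes $O(Md)$ operations in it. ∎

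### A.5 Proof of Theorem 4.2

Apply Step 1, omit Steps 2 and 3, and use the constants $\hat\omega_v=d/K$ in (5). Then $\omega_vq_v\le1$ and $\Omega\le2K$. By Lemma 3.2, there is a fixed $M=M(K,\epsilon)$ for which the bias is at most $\epsilon/2$.

Use $M+1$ batches of size $n_0=\lceil d^{1-1/(4M+2)}\rceil$. For large $d$, Lemma 4.1 applies with $R=d^{1/(4M+2)}$ and bounds the variance by $d^{-1/2}(\log d)^{7M}$. Chebyshev's inequality proves the claim with $\delta=1/(4M+3)$. ∎

### A.6 Proof of Theorem 5.1

We use the terminology of Appendix B. We may assume $n\ge d/\log d$, because a test can ignore observations, and raising $n$ to $\lceil d/\log d\rceil$ changes $L$ and $1+\rho$ by bounded factors.

*Part (a).* We prove this for all $n\le3d$. Let $t$ be the smallest even integer above $C_1L$, where $C_1$ is a large absolute constant. Then $t=O(\log\log d)$. Put $D_0=\lceil3td/n\rceil\ge t$.

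Lemma B.2 gives a $(C,c/D_0,D_0)$-pair of size three. Apply Lemma B.6 with depth equal to the smallest even integer above $8\log_2t$. Its condition holds because $D_0\ge t$ and $t$ is large. The third parameter becomes at least $t^4D_0/2$, which permits a second application with depth $t$. The result is a $(K,\nu,D_2)$-pair of size $N$, where
$$K\le Ct,\qquad \nu\ge\frac{cn}{td},\qquad D_2\ge2^{t/2}D_0\ge\rho D_0\ge2\log d,\qquad N\le e^{Ct^3}=d^{o(1)}.$$

Let $\kappa$ be its midpoint, and put $J=\lfloor d/(8N)\rfloor$. For each sign, take the direct sum of $J$ independent copies with that sign, and apply Lemma B.3 with $b=\bar b=J\kappa$. Call the results $S_0$ for the minus sign and $S_1$ for the plus sign. Their size is at most $3JN+2\le d/2$.

By Chebyshev's inequality, outside events of probability $O(K^2/J)=d^{-1+o(1)}$,
$$\Delta(S_0)=0,\qquad \Delta(S_1)\ge J/2,\qquad |S_1|\le10JK.$$
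At rate $\lambda=\nu N/4$, the counts of $S_0$ and $S_1$ are within total variation distance $Je^{-D_2}\le1/d$. Moreover $\lambda J\ge cn/t$, so outside the same events
$$\frac{\lambda\Delta(S_1)}{2n+\lambda|S_1|}\ge\frac ct .$$
Lemma B.4 proves (a), with remainder $d^{-1+o(1)}$.

*Part (b).* Let $v_1,\dots,v_d$ be independent copies of the variable $v$ in the proof of Lemma B.2, with $D=\lceil2\log d\rceil$. Let $\kappa$ be the midpoint of that pair. Consider the single row
$$\sum_{j=1}^d\frac{v_j}{2\gamma_D}\,x_j-\frac{d\kappa}2,$$
with its random coefficients represented by the intensities in that proof. It has $\Delta=\frac12(d\kappa-\sum_j|v_j|/\gamma_D)_+$.

Outside events of probability $O(1/d)$, this is zero under $f_+$ and at least $d/4$ under $f_-$, and the mass is at most $Cd$. At rate $c/\log d$, the counts are within total variation distance $de^{-D}\le1/d$. Lemma B.4 gives (b).

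*Part (c).* Let $d'=\lfloor(d-1)/2\rfloor$, and use the laws constructed in (a) with $d'$ rows and $d'$ columns. An observation is either zero or a single entry $(I,J)$ with sign $U$. Map zero to $(W,X,Y)=(d'+1,0,0)$. Otherwise toss a fair coin:

- On heads, set $W=I$ and $X=UJ$. Set $Y=-U$ if $J=0$, and $Y=0$ otherwise.
- On tails, set $W=d'+1+J$ and $Y=0$, and set $X=\pm J$ with a fair random sign.

Both $W$ and $X$ take at most $d$ values. Let $\pi_{ij}=P\{I=i,J=j\}$. For a candidate function $g$, put $x_j=\{g(j)-g(-j)\}/2$ and $u_j=\{g(j)+g(-j)\}/2$.

The moment $E[(g(X)-Y)I\{W=i\}]$ equals $\frac12\{(Ax-\beta)_i+\sum_{j\ge0}\pi_{ij}u_j\}$ for $i\le d'$. The moment for $W=d'+1+j$ is a multiple of $u_j$, with modulus at least $\frac12\sum_i\pi_{ij}|u_j|$. So the absolute moments sum to at least $\frac12\|Ax-\beta\|_1$, with equality when $g$ is odd.

With the normalization of Example 2.1, the transformation therefore divides $\Delta$ by exactly four. Composing it with any test and applying (a) proves (c). ∎

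### A.7 Proof of Corollary 5.1

Under (ii), apply Theorem 4.1 to the first $\min(n,d)$ observations; the corresponding $L$ diverges. If (ii) fails, then $\rho$ is bounded along a subsequence, on which eventually $n\le d$. Theorem 5.1(b) then contradicts (i) for small $\epsilon$. ∎

## Appendix B: Auxiliary Lemmas for Section 5

A *system* $S$ is a finite array of intensities $\mu^+_{ij},\mu^-_{ij}\ge0$, in which column $j=0$ holds the constant terms. Its coefficient matrix is $B=\mu^+-\mu^-$. We set $\Delta(S)=\min\|B(1,x')'\|_1$, where every variable ranges over $[-1,1]$.

The *size* of $S$ is its number of rows plus its number of variables. Its *mass* $|S|$ is the sum of all its intensities, so $\Delta(S)\le|S|$. Its *counts at rate $\lambda$* are, given $S$, independent Poisson variables with means $\lambda\mu^\pm_{ij}$. Counts at a lower rate can be obtained from them by thinning.

We describe systems by listing their rows as affine functions. A nonrandom coefficient is represented by its positive and negative parts.

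Two random systems $S_+$ and $S_-$, with the same shape and size $N$, form a *$(K,\nu,D)$-pair* if the following hold:

1. $E\Delta(S_\pm)=\kappa\pm1$ for some $\kappa$, called the *midpoint*.
2. $E|S_\pm|^2\le K^2$.
3. The laws of their counts at rate $\nu N$ are within total variation distance $e^{-D}$.

These conditions imply $1\le\kappa\le K-1$.

**Lemma B.1.** There are symmetric densities $f_+$ and $f_-$ with finite fourth moments whose characteristic functions agree on $[-1,1]$, and for which $2\gamma:=E_+|\xi|-E_-|\xi|>0$. In particular, they have a common variance $\sigma^2$.

*Proof.* Let $f(x)$ be the density proportional to $(\sin(x/6)/x)^6$. Its characteristic function $\varphi$ is proportional to the sixfold convolution of the indicator of $[-1/6,1/6]$. So $\varphi\ge0$, and $\varphi$ vanishes outside $(-1,1)$.

The densities $f_\pm(x)=f(x)(1\mp\cos2x)$ have characteristic functions $\varphi(u)\mp\frac12\{\varphi(u-2)+\varphi(u+2)\}$. The identity $|x|=\frac2\pi\int_0^\infty(1-\cos ux)u^{-2}du$ gives $2\gamma=\frac2\pi\int_1^3\varphi(u-2)u^{-2}du>0$. ∎

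**Lemma B.2.** For every sufficiently large integer $D$, there is a $(C,c/D,D)$-pair of size three.

*Proof.* Draw $\xi$ from $f_\pm$ and put $v=D\sin(\xi/D)$. Define $2\gamma_D=E_+|v|-E_-|v|$. By dominated convergence, $\gamma_D\ge\gamma/2$ for large $D$.

Take the two rows $v(x+1)/(2\gamma_D)$ and $v(x-1)/(2\gamma_D)$, so that $\Delta=|v|/\gamma_D$. Represent the coefficient $v/(2\gamma_D)$ by the intensities $(v\pm1)^2/(8\gamma_D)$, and its negative by the same two interchanged. The mass is $(v^2+1)/\gamma_D$. It is at most $4D^2/\gamma$, and it has bounded second moment because $|v|\le|\xi|$.

At rate $\gamma/(1000D)$, the Poisson means sum to at most $D/250$. Expand the probability of each count vector as a power series in these means. A monomial of degree $j\le D/2$ is a trigonometric polynomial in $\xi$ with frequencies in $[-1,1]$. Its expectation is therefore the same under $f_+$ and $f_-$.

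Summed over all count vectors, the terms of degree $j$ have total absolute value at most $(D/125)^j/j!$. So the total variation distance is at most $\sum_{j>D/2}(2e/125)^j\le e^{-D}$. ∎

**Lemma B.3.** Let $S$ have size $N$, rows $\mathsf r_i(x)$ and row masses $m_i$, and fix $\bar b\ge0$. Add variables $u_i^+,u_i^-,u_0\in[-1,1]$, and form the rows
$$\mathsf r_i(x)-\frac{m_i}2(u_i^+-u_i^-)\quad\text{for each }i,\qquad \sum_i\frac{m_i}2(2+u_i^++u_i^-)+\frac{\bar b}2(1+u_0)-b .$$
For every $b\le\bar b$, the minimum of their total absolute value is $(\Delta(S)-b)_+$. The new size is at most $3N+2$. Apart from the terms in $b$ and $\bar b$, the new mass is $4|S|$, and the new counts at rate $\lambda$ can be generated from the counts of $S$ at rate $4\lambda$.

*Proof.* Put $\alpha_i^\pm=m_i(1+u_i^\pm)/2$, which ranges over $[0,m_i]$. The first group of rows costs at least $\Delta(S)-\sum_i(\alpha_i^++\alpha_i^-)$. The last row costs at least $\sum_i(\alpha_i^++\alpha_i^-)-b$. This gives the lower bound.

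To attain it, take $x$ optimal for $S$. Let $\alpha_i^\pm$ be the positive and negative parts of $\mathsf r_i(x)$, and choose $u_0$ so that $\bar b(1+u_0)/2=(b-\Delta(S))_+$.

Row $i$ generates four new intensities equal to $m_i/2$ and one equal to $m_i$. Given the counts at rate $4\lambda$, keep each point with probability $1/4$. Otherwise move it to one of the five new entries for its row, in proportion to their intensities. Poisson thinning gives the required law. ∎

**Lemma B.4.** Let $S_0$ and $S_1$ be random systems with at most $p$ rows and $d$ variables, whose counts at rate $\lambda$ are within total variation distance $\delta$. Suppose the events $\Delta(S_0)=0$ and $\lambda\Delta(S_1)\ge\epsilon(2n+\lambda|S_1|)$ each have probability at least $1-\delta$. Then every test satisfies
$$\inf_{\Delta(P)\ge\epsilon}E_P[\phi]\le\sup_{P\in\mathbf P_0}E_P[\phi]+3\delta+e^{-n/4}.$$

*Proof.* Pad the systems with zeros. Under $P_S$, let $(-b,a)$ equal $\pm e_ie_j'$ with probability $\lambda\mu_{ij}^\pm/(2n+\lambda|S|)$, and zero otherwise. Then $\Delta(P_S)=\lambda\Delta(S)/(2n+\lambda|S|)$.

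Add an independent Poisson$(2n)$ number of zeros to the points in the counts, and order all points at random. Given $S$ and their number, they are i.i.d. from $P_S$. There are fewer than $n$ of them with probability at most $e^{-n/4}$.

Apply $\phi$ to the first $n$ points, and accept if there are too few. Under $S_0$, this rejects with probability at most $\sup_{\mathbf P_0}E_P\phi+\delta$. Under $S_1$, it rejects with probability at least $\inf_{\Delta\ge\epsilon}E_P\phi-\delta-e^{-n/4}$. The two probabilities differ by at most $\delta$. ∎

We now construct the equations that invert the transform. Let $t\ge2$ be even, let $m=2^t$, and let $s\ge2$ be an integer. The stages of the Walsh–Hadamard transform are the symmetric orthogonal matrices
$$H_l=\mathbf I_2^{\otimes(l-1)}\otimes\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}\otimes\mathbf I_2^{\otimes(t-l)},\qquad l=1,\dots,t.$$
Intermediate values of the transform need not lie in a bounded cube. We therefore encode them by sines on the product space
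$$\mathcal W=\{\pm e_1,\dots,\pm e_m\}^s.$$
For functions on $\mathcal W$, write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the $L_1$ norm under the uniform distribution. For $w\in\mathcal W$ and an $m\times s$ matrix $\eta$ with columns $\eta_\alpha$, put
$$[w,\eta]=s^{-1/2}\sum_{\alpha=1}^sw_\alpha'\eta_\alpha,\qquad \eta^l=H_l\cdots H_1\eta,\qquad\eta^0=\eta.$$

Let $T_l$ be the Markov operator that independently moves each $w_\alpha$, with equal probabilities, to one of the two signed coordinate vectors $e$ with $e'H_lw_\alpha=2^{-1/2}$. It is self-adjoint because $H_l$ is symmetric.

For $x:\mathcal W\to[-1,1]$, define
$$\Psi_{j\alpha}x=\frac{m\sqrt s}{|\mathcal W|}\sum_w(w_\alpha'e_j)\,x(w),\qquad \Phi(x)=\frac1{ms}\sum_{j,\alpha}|\Psi_{j\alpha}x| .$$
Given $0<\theta\le1$ and an $m\times s$ matrix $\xi$, let $X^l(w)=\sin[w,\xi^l]$, and set
$$\Gamma(\xi)=\min\Big\{\theta\,\Phi(x^0)+\sum_{l\text{ odd}}\|T_lx^{l-1}-T_{l+1}x^{l+1}\|+\|x^t-X^t\|\Big\}.\tag{8}$$
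The minimum is over $x^0,x^2,\dots,x^t:\mathcal W\to[-1,1]$, and $l$ runs over $1,3,\dots,t-1$.

**Lemma B.5.** If the entries of $\xi$ are i.i.d. from $f_+$, or i.i.d. from $f_-$, then
$$\big|E\,\Gamma(\xi)-\theta e^{-\sigma^2/2}E|\xi_{11}|\big|\le C(\theta^3+ts^{-1/2}).$$

*Proof.* Let $U_1,\dots,U_s$ be independent, with second moment $\omega^2$ and bounded fourth moments. Since $|\cos u-e^{-u^2/2}|\le u^4$ and $E|s^{-1}\sum_\alpha U_\alpha^2-\omega^2|\le Cs^{-1/2}$,
$$E\Big|\prod_\alpha\cos(U_\alpha/\sqrt s)-e^{-\omega^2/2}\Big|\le Cs^{-1/2}.\tag{9}$$
The same bound holds if one factor is omitted.

*Bounded approximate solutions.* Let $\eta$ have i.i.d. symmetric entries with variance $\omega^2$ and bounded fourth moment. Each $\eta^l$ has independent columns, and its entries have variance $\omega^2$ and bounded fourth moments.

A step of $T_l$ sends $w_\alpha$ to $H_l(w_\alpha\pm\tilde w_\alpha)/\sqrt2$ with a fair sign. Here $\tilde w_\alpha$ is the coordinate vector that $H_l$ pairs with $w_\alpha$. Averaging over the signs gives, for any matrix $\zeta$,
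$$(T_l\sin[\cdot,\zeta])(w)=\sin\Big(\frac{[w,H_l\zeta]}{\sqrt2}\Big)\prod_\alpha\cos\Big(\frac{\tilde w_\alpha'H_l\zeta_\alpha}{\sqrt{2s}}\Big).$$
Now $H_l\eta^{l-1}=\eta^l=H_{l+1}\eta^{l+1}$. By (9), each of $T_l\sin[\cdot,\eta^{l-1}]$ and $T_{l+1}\sin[\cdot,\eta^{l+1}]$, whenever it is defined, is within expected distance $Cs^{-1/2}$ of
$$e^{-\omega^2/4}\sin\big([\cdot,\eta^l]/\sqrt2\big).\tag{10}$$

Apply this first with $\eta=\xi$. Apply it again with $\eta=\sqrt2\,\theta\operatorname{sign}(\xi)$, writing $Y^l=\sin[\cdot,\eta^l]$. For $1\le l<t$, we obtain
$$E\|T_lX^{l-1}-T_{l+1}X^{l+1}\|+E\|T_lY^{l-1}-T_{l+1}Y^{l+1}\|\le Cs^{-1/2}.\tag{11}$$
Let $G=[\cdot,\operatorname{sign}(\xi)]$. Under the uniform distribution on $\mathcal W$, it is a normalized sum of independent signs, so its third absolute moment is bounded. For $Y$ at $l=0$, expression (10) equals $e^{-\theta^2/2}\sin(\theta G)$. Therefore
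$$E\|T_1Y^1-\theta G\|\le C(\theta^3+s^{-1/2}).\tag{12}$$

*Upper bound.* Direct calculation gives
$$\Psi_{j\alpha}X^0=\sqrt s\,\sin(\xi_{j\alpha}/\sqrt s)\prod_{\alpha'\ne\alpha}\Big\{\frac1m\sum_i\cos(\xi_{i\alpha'}/\sqrt s)\Big\}.$$
The product is independent of $\xi_{j\alpha}$, and it is an average of products covered by (9). Thus $E|\Psi_{j\alpha}X^0-e^{-\sigma^2/2}\xi_{j\alpha}|\le Cs^{-1/2}$. Also, for every $x$,
$$\langle G,x\rangle=\frac1{ms}\sum_{j,\alpha}\operatorname{sign}(\xi_{j\alpha})\,\Psi_{j\alpha}x\le\Phi(x).\tag{13}$$
So $E\Phi(X^0)$ and $E\langle G,X^0\rangle$ are both within $Cs^{-1/2}$ of $e^{-\sigma^2/2}E|\xi_{11}|$. Taking $x^l=X^l$ in (8) and using (11) proves the upper bound.

*Lower bound.* Take any candidate in (8), and put $\delta^l=X^l-x^l$ for even $l$. Since each $T_l$ is self-adjoint, the following sum telescopes:
$$\langle T_1Y^1,\delta^0\rangle=\sum_{l\text{ odd}}\langle Y^l,\,T_l\delta^{l-1}-T_{l+1}\delta^{l+1}\rangle+\sum_{\substack{l\text{ even}\\0<l<t}}\langle T_lY^{l-1}-T_{l+1}Y^{l+1},\,\delta^l\rangle+\langle T_tY^{t-1},\delta^t\rangle .$$
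We have $|Y^l|\le1$ and $|\delta^l|\le2$. Hence (11) and (12) give
$$\theta\langle G,X^0-x^0\rangle\le\sum_{l\text{ odd}}\|T_lx^{l-1}-T_{l+1}x^{l+1}\|+\|x^t-X^t\|+\mathcal E .$$
The remainder $\mathcal E$ does not depend on the candidate, and $E\mathcal E\le C(\theta^3+ts^{-1/2})$. By (13), $\Gamma(\xi)\ge\theta\langle G,X^0\rangle-\mathcal E$. Taking expectations completes the proof. ∎

**Lemma B.6.** Let $t\ge2$ be even. Suppose there is a $(K,\nu,D)$-pair of size $N$ with $D\ge C(t^3+\log K)$. Then there is a
$$\big(C(K+t),\ c\nu,\ 2^{t/2-1}D\big)\text{-pair}$$
of size at most $N\exp\{C(t^3+\log K)\}$.

*Proof.* Let $\theta$ be a small absolute constant, and let $s=C_2t^2$ for a large absolute integer $C_2$. Both are chosen below. Put $k=\lceil sK^2\rceil$ and $r=2k|\mathcal W|$, so that $\log r\le C(t^3+\log K)$. Let $\kappa$ be the midpoint of the given pair $(S_+,S_-)$.

*Construction.* To build $S'_\pm$, draw the entries of $\xi$ independently from $f_\pm$. For each $w\in\mathcal W$ and each $\varsigma\in\{-1,1\}$, do the following, independently given $\xi$:

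1. Draw $k$ independent signs with mean $\varsigma X^t(w)$.
2. For each sign, draw an independent copy of $S_+$ or $S_-$ accordingly.
3. Take the direct sum of these copies, scaled by $1/k$.
4. Apply Lemma B.3 with $b=\kappa+\varsigma x^t(w)$ and $\bar b=\kappa+1$, where $x^t(w)$ is a variable. Scale the result by $1/|\mathcal W|$.

This uses $r$ copies in all. Finally, add the nonrandom rows whose absolute values sum to the first two terms of (8).

The size $N'$ of $S'_\pm$ is at most $2|\mathcal W|(3kN+2)+(t+1)|\mathcal W|+ms\le CrN$. The rows added last have mass $\theta\sqrt s+t$. Minkowski's inequality therefore gives $(E|S'_\pm|^2)^{1/2}\le C(K+t)$.

*Separation.* Let $\bar\Delta_{w\varsigma}$ be the average of $\Delta$ over the $k$ copies in group $(w,\varsigma)$. Given $\xi$, it has mean $\kappa+\varsigma X^t(w)$ and variance at most $K^2/k\le1/s$. By Lemma B.3, minimizing over the internal variables of the two groups at $w$ leaves the cost
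$$\frac1{|\mathcal W|}\sum_{\varsigma}\big(\bar\Delta_{w\varsigma}-\kappa-\varsigma x^t(w)\big)_+ .$$
Replacing each $\bar\Delta_{w\varsigma}$ by its conditional mean turns this into $|X^t(w)-x^t(w)|/|\mathcal W|$. The error is bounded uniformly in $x^t$, so $E|\Delta(S'_\pm)-\Gamma(\xi)|\le2s^{-1/2}$. By Lemma B.5,
$$E\Delta(S'_+)-E\Delta(S'_-)\ge2\gamma\theta e^{-\sigma^2/2}-C(\theta^3+C_2^{-1/2}).$$
Choose first $\theta$ and then $C_2$ so that the right side is a positive absolute constant.

*Indistinguishability.* Let $Q_\pm$ be the law of the counts of $S_\pm$ at rate $\nu N$. Put $\bar Q=(Q_++Q_-)/2$ and $\dot Q=(Q_+-Q_-)/2$, so that $\|\dot Q\|_1\le e^{-D}$.

Each copy enters $S'_\pm$ with weight $2/r$. By Lemma B.3, the counts of $S'_\pm$ at rate $\nu Nr/8$ can be generated from the counts of the $r$ copies at rate $\nu N$, by a rule that does not depend on the sign. The counts of the copies have law
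$$E_\pm\bigotimes_{i=1}^r(\bar Q+u_i\dot Q)=\sum_{I\subseteq\{1,\dots,r\}}E_\pm\Big[\prod_{i\in I}u_i\Big]\ \dot Q^{\otimes I}\otimes\bar Q^{\otimes I^c},$$
where each $u_i$ has the form $\pm\sin[w,\xi^t]$.

Every entry of $\xi$ appears in $[w,\xi^t]$ with coefficient $\pm(ms)^{-1/2}$. So if $|I|\le\sqrt m$, the product over $I$ is a trigonometric polynomial whose frequencies in each entry of $\xi$ lie in $[-1,1]$. By Lemma B.1 and independence of the entries, its two expectations agree.

The hypothesis on $D$ ensures $\log r\le D/2-1$. The total variation distance is therefore at most
$$\sum_{j>\sqrt m}(re^{-D})^j\le e^{-D\sqrt m/2}.$$

Finally, multiply all intensities by the factor that makes the difference in expected $\Delta$ equal to two. This factor is at most $C$. The mass bound is preserved, and the bound on total variation holds at a rate of at least $c\nu Nr\ge c\nu N'$. Since $\sqrt m=2^{t/2}$, the rescaled systems form the required pair. ∎
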